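# Shrinkage over all smoothing weights in the frequency domain of Gaussian multivariate time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Böhm and von Sachs showed that the best linear combination of the identity and one averaged periodogram can be learned from a high-dimensional Gaussian time series. We give each of $N$ periodogram matrices its own weight, subject to an $\ell_1$ bound, so that the oracle chooses kernel, span and amount of shrinkage together. The target is theirs: the expected averaged periodogram of span $m$ in dimension $p$. For stationary Gaussian series whose spectrum is bounded above and away from zero, with no smoothness condition, we prove that the minimax excess risk over this oracle has the exact order

$$\min\Big\{\frac pm,\ \Big(\frac{\log N}{m}\Big)^{1/2},\ \Big(\frac{\log N}{p}\Big)^{1/3}\Big\},$$

provided that $p$ is large and $(p+m)^{2+\kappa}\le N\le\exp(p^{1/4})$ for a fixed $\kappa>0$. In this range the oracle is therefore attainable even for $m=1$. The square root rate is achieved by a convex quadratic program, and the cube root rate by an exhaustive search.

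*Key words:* multivariate time series, shrinkage, smoothing span, oracle inequality, minimax regret

## 1. Introduction

The spectral matrix of a stationary time series is usually estimated by averaging periodogram matrices over $m$ neighbouring Fourier frequencies. When the dimension $p$ is comparable to $m$, this average $\hat f^0$ is inconsistent and badly conditioned.

Building on [LW04], Böhm and von Sachs [BvS07] replace it by $r\,\mathrm{Id}+s\hat f^0$. Their main result, Theorem 3 of that paper, gives data driven coefficients whose risk exceeds that of the best pair $(r,s)$ by $o(1)$. It assumes a Gaussian series, a moment bound, a twice continuously differentiable spectrum, $p=O(m)$ and $mp/T\to0$, where $T$ is the sample size.

Later work has changed the shrinkage target [BvS08] and the way the coefficients are estimated [FvS14]. For independent observations there is also a theory of nonlinear eigenvalue shrinkage [LP11], [LW12], with rates in [LP24]. In all of this work the matrix to be shrunk is fixed in advance. In the frequency domain that matrix depends on a kernel and a span, and a poor choice of these can cost more than shrinkage recovers. The choice of the span is left open in [BvS07].

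We therefore compete with all estimators

$$r\,\mathrm{Id}+\sum_{k\in\mathcal N}w_kI_k,\qquad \sum_k|w_k|\le A, \tag{1}$$

where $I_k$ is the periodogram matrix at the $k$th Fourier frequency. The set $\mathcal N$ may consist of all Fourier frequencies in $(0,\pi)$. With $A=1$, the class contains every nonnegative kernel on $\mathcal N$, at every span, shrunk by any amount. Larger $A$ admits kernels of higher order.

We prove two results for Gaussian series. Neither needs smoothness of the spectrum.

- Theorem 1 is a finite sample oracle inequality, with leading constant one, for a quadratic program over weights of size $O(1/p)$. If $p=O(m)$, $\log^3N=o(m)$ and $p^{-1}\operatorname{tr}g^4$ is bounded, where $g$ is the spectrum, it gives the conclusions of [BvS07, Theorem 3] for this much larger class.
- Theorem 2 treats the whole class (1), for spectra bounded above and away from zero. It gives the rate in the abstract as an upper bound when $\log^4N\le p$. It gives the same rate as a lower bound, for all estimators, when $p$ is large and $(p+m)^{2+\kappa}\le N\le e^p$.

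The closest earlier work concerns independent samples. Covariance estimates are combined linearly in [BHM14], [THX+18] and [RTO20]. Blanchard, Fermanian and Marienwald [BFM24] combine many high-dimensional sample means and show that high dimension helps. They regard exact minimisation of the risk over many weights as out of reach, and minimise upper bounds on it instead (their Section 2.5). For time series, lag window estimators are aggregated in [CP14].

The square root term in our rate is familiar from convex aggregation [Tsy03]. To our knowledge, the cube root regime and the matching bounds for the class (1) are new.

Section 2 states the results and Section 3 draws some consequences. Section 4 discusses the methods and their limits. Appendix A contains the proofs, and Appendix B the facts on Fourier transforms that they use.

## 2. Theoretical results

### 2.1. *Periodogram and averaged periodogram*

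We observe $X_1,\dots,X_T$ from a real, centred, stationary Gaussian series of dimension $p$, with

$$\mathrm E X_{t+h}X_t^\top=\int_{-\pi}^{\pi}e^{ih\lambda}g(\lambda)\,d\lambda .$$

For $\omega_k=2\pi k/T$ put

$$d_k=\frac1{\sqrt{2\pi T}}\sum_{t=1}^TX_te^{-i\omega_kt},\qquad I_k=d_kd_k^*,\qquad g_k=\mathrm EI_k,\qquad \Delta_k=I_k-g_k .$$

Fix a set $\mathcal N\subset\{k:0<k<T/2\}$ of $N\ge8$ indices, and write $\ell=\log N$. Fix also a window $B\subset\mathcal N$ of $m$ consecutive indices around the frequency of interest. The averaged periodogram and the target are

$$\hat f^0=\frac1m\sum_{k\in B}I_k,\qquad f=\mathrm E\hat f^0 .$$

### 2.2. *Basic definitions*

As in [BvS07], loss is measured by $\|H\|^2=\langle H,H\rangle$, where $\langle G,H\rangle=p^{-1}\operatorname{tr}GH^*$. The operator norm and the unnormalised Frobenius norm are $\|\cdot\|_{op}$ and $\|\cdot\|_F$. We write $H^\circ=H-\langle H,\mathrm{Id}\rangle\mathrm{Id}$.

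For $w\in\mathbb R^{\mathcal N}$ let $I_w=\sum_kw_kI_k$, and use the same notation for other families of matrices. Vector norms are $|w|_1$, $|w|=|w|_2$ and $|w|_\infty$. We set

$$\mathsf a(w)=|w|_1+p|w|_\infty .$$

### 2.3. *High-dimensional framework*

The theorems are finite sample statements, so $p$, $m$, $N$ and $g$ may all depend on $T$.

**Assumption 1.** $g(\lambda)\le M\,\mathrm{Id}$ for all $\lambda$.

**Assumption 2.** $g(\lambda)\ge M^{-1}\mathrm{Id}$ for all $\lambda$.

Let $\mathcal G_M$ be the class of spectra satisfying both. Theorem 1 needs only Assumption 1 and allows $M$ to grow.

### 2.4. *The oracle*

Let $V_{jk}=\mathrm E\langle\Delta_j,\Delta_k\rangle$ and $V(w)=w^\top Vw$. For fixed $A\ge1$, the risk of (1) and the oracle risk are

$$R(r,w)=\|r\,\mathrm{Id}+g_w-f\|^2+V(w),\qquad R^*=\min_{r\in\mathbb R,\ |w|_1\le A}R(r,w).$$

The oracle of [BvS07] has $w=s\mathbf 1_B/m$ with $0\le s\le1$, so its risk is at least $R^*$. The *regret* of an estimator $\hat f$ is $\mathrm E\|\hat f-f\|^2-R^*$.

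The oracle never puts much weight on a single frequency.

**Lemma 1.** *For $g\in\mathcal G_M$, the minimiser $(r^*,w^*)$ satisfies $|r^*|\le(A+1)M$ and $|w^*|_\infty\le C_1/p$, where $C_1$ depends only on $A$ and $M$.*

### 2.5. *Data driven weights*

Let $\mathcal W\subset\mathbb R^{\mathcal N}$ be nonempty, compact and convex. Put $\hat\mu=\langle\hat f^0,\mathrm{Id}\rangle$, $\hat\mu_k=\langle I_k,\mathrm{Id}\rangle$ and

$$B_k=\{j\in B:|j-k|>\sqrt m\},\qquad \hat c_k=\frac1m\sum_{j\in B_k}\langle I_k,I_j\rangle-\hat\mu_k\hat\mu .$$

Thus $\hat c_k$ estimates $\langle I_k^\circ,f\rangle$ by cross-validation, leaving a gap around $k$. Define

$$\hat w\in\arg\min_{w\in\mathcal W}\Big\{\|I_w^\circ\|^2-2\sum_kw_k\hat c_k\Big\},\qquad \hat f_{\mathcal W}=\hat\mu\,\mathrm{Id}+I_{\hat w}^\circ . \tag{2}$$

Let $\hat\varphi$ be the point of $\{r\,\mathrm{Id}+I_w:r\in\mathbb R,\ w\in\mathcal W\}$ nearest to $f$. Its coefficients use both $f$ and the data, so it is at least as good as any deterministic choice from this set.

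**Theorem 1.** *Suppose that Assumption 1 holds, that $\ell\le m$, and that $\mathsf a(w)\le K$ on $\mathcal W$, where $K\ge1$. Let $\bar\mu=\sup_\lambda p^{-1}\operatorname{tr}g(\lambda)$. Then, with an absolute constant $C$,*

$$\mathrm E\|\hat f_{\mathcal W}-\hat\varphi\|^2\le \mathrm E\|\hat f_{\mathcal W}-f\|^2-\mathrm E\|\hat\varphi-f\|^2\le CK\Big\{M\Big(\bar\mu+\frac{M\ell}p\Big)\sqrt{\frac\ell m}+\frac{M^2\ell}m\Big\}. \tag{3}$$

*In this theorem $\mathcal N$ may be any subset of $\mathbb Z/T\mathbb Z$ containing $B$, with $|j-k|$ read as circular distance.*

**Corollary 1.** *Suppose that $p\le K_1m$, $\sup_\lambda p^{-1}\operatorname{tr}g(\lambda)^4\le K_2$ and $\ell^3/m\to0$. Take $\mathcal W=\{w:\mathsf a(w)\le K\}$ with a fixed $K\ge1+K_1$. Then $\mathcal W$ contains the oracle weights of [BvS07], and the right side of (3) is $O(\ell^{1/2}m^{-1/4}+\ell^{3/2}m^{-1/2})=o(1)$.*

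This follows on taking $M=(K_2p)^{1/4}$, since $\bar\mu\le K_2^{1/4}$. The assumptions of [BvS07], through their Lemma 7, imply the bound on $p^{-1}\operatorname{tr}g^4$. When $m\to\infty$, the condition on $\ell$ holds for $\mathcal N=B$ and for any $N$ polynomial in $m$.

Negative eigenvalues of $\hat f_{\mathcal W}$ may be set to zero without increasing its loss.

### 2.6. *The minimax regret*

Our main result identifies the best possible regret. Let

$$\psi=\min\Big\{\frac pm,\ \Big(\frac\ell m\Big)^{1/2},\ \Big(\frac\ell p\Big)^{1/3}\Big\}.$$

**Theorem 2.** *Fix $A\ge1$, $M\ge2$ and $\kappa>0$.*

*(a) If $\ell^4\le p$, there is an estimator $\hat f$, using $A$ and $M$ but no other knowledge of $g$, such that*

$$\sup_{g\in\mathcal G_M}\big(\mathrm E\|\hat f-f\|^2-R^*\big)\le C(A,M)\,\psi .$$

*(b) If $p\ge p_0(\kappa)$ and $(p+m)^{2+\kappa}\le N\le e^p$, then every estimator $\hat f$ based on $X_1,\dots,X_T$ satisfies*

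$$\sup_{g\in\mathcal G_M}\big(\mathrm E\|\hat f-f\|^2-R^*\big)\ge c(\kappa)\,\psi,\qquad c(\kappa)>0 .$$

Taking $m=1$ removes the smoothing span from the problem.

**Corollary 2.** *Let $g\in\mathcal G_M$, $\log^4T\le p$ and $\omega\in(0,\pi)$. Let $\mathcal N=\{k:0<k<T/2\}$, and let $B$ consist of an index whose frequency is nearest to $\omega$. Then the estimator of Theorem 2(a) satisfies*

$$\mathrm E\|\hat f-g(\omega)\|^2\le\min_{r,\ |w|_1\le A}\mathrm E\|r\,\mathrm{Id}+I_w-g(\omega)\|^2+C(A,M)\Big\{\Big(\frac{\log T}p\Big)^{1/3}+\|f-g(\omega)\|\Big\}.$$

Indeed, replacing $f$ by $g(\omega)$ changes each root risk by at most $\|f-g(\omega)\|$, and the two root risks being compared are bounded. The last term is the bias of a single periodogram matrix. By Fejér's argument it tends to zero if the spectra are equicontinuous at $\omega$ in the norm $\|\cdot\|$.

## 3. Consequences

### 3.1. *Influence of the smoothing span*

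Where both parts of Theorem 2 apply, there are three regimes.

| Span | Minimax regret | Attained by |
|---|---|---|
| $m\le p^{2/3}\ell^{1/3}$ | $(\ell/p)^{1/3}$ | the estimator of Section A.3 |
| $p^{2/3}\ell^{1/3}\le m\le p^2/\ell$ | $(\ell/m)^{1/2}$ | the quadratic program (2) |
| $m\ge p^2/\ell$ | $p/m$ | $\hat f^0$ |

In the setting $p\asymp m\to\infty$, the minimax regret over $\mathcal G_M$, $M\ge2$, tends to zero if and only if $\log N=o(p)$. Sufficiency follows from Theorem 1 and Lemma 1. For necessity, apply Theorem 2(b) to a subset of $\mathcal N$ of size $\min(N,\lfloor e^p\rfloor)$ containing $B$. Passing to a subset can only raise $R^*$.

### 3.2. *Comparison with shrinkage at a fixed span*

Let $m=p$ be even, let $N=p^2$, and let $g$ be constant, with half of its eigenvalues equal to $1/2$ and half equal to $3/2$. The oracle of [BvS07] has risk $\min_s\{(1-s)^2/4+s^2\}=1/5$. Equal weights on $\mathcal N$ give risk $1/p$. So (2), with $\mathcal W=\{\mathsf a\le2\}$, has risk $O(\sqrt{\log p/p})$.

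This bound holds uniformly over constant spectra in $\mathcal G_2$. Over the same spectra, every estimator that uses only the window has maximal risk bounded away from zero as $p\to\infty$; see the end of Section A.4. That includes every nonlinear shrinkage of $\hat f^0$. The gain comes from using more frequencies. In general, neither our oracle nor the nonlinear one dominates the other.

## 4. Discussion

For small $m$, the window is too noisy to assess each $I_k$ separately. The estimator of Section A.3 first uses the frequencies away from the window to reduce all weight vectors to a finite list. It consults the window only to choose from that list.

Several tools are borrowed.

- The list is built with Maurey's approximation [Pis81], and the final choice is $Q$-aggregation [DRZ12], [Bel18].
- For independent vectors, Lemma 4 is a variant of the restricted isometry bounds in [ALPT11] and [FJ19]. We reduce dependent Fourier transforms to that case by conditioning Wick products.
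- Lemma 1 uses a commutator argument in the manner of [Sjö95].
- The lower bound combines the conjugate prior underlying linear shrinkage [Haf80] with a second moment argument of the kind used in [BMV+18].

The results have limits. Gaussianity is used throughout. The cube root estimator is not computationally efficient, and we do not know whether a polynomial time estimator attains its rate. We have not determined the exact rate outside the stated range of $N$. Finally, the least favourable spectra vary on the scale of the Fourier grid, so a smaller regret may be possible over smoothness classes.

## Appendix A. Proofs

Constants $C,c>0$ may change from line to line. They are absolute in Sections A.2 and A.4, and may depend on $A$ and $M$ in Sections A.1 and A.3. The facts (G1)–(G5) and Lemmas 2–5 are in Appendix B.

### A.1. *Proof of Lemma 1*

Since $r^*=\langle f-g_{w^*},\mathrm{Id}\rangle$, the first bound is clear. The numbers $\beta_k=2\langle r^*\mathrm{Id}+g_{w^*}-f,g_k\rangle$ are then bounded by $C$.

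The optimality conditions read $2Vw^*+\beta+t\sigma=0$. Here $|\sigma|_\infty\le1$, $\sigma^\top w^*=|w^*|_1$, $t\ge0$, and $t=0$ unless $|w^*|_1=A$. Taking the scalar product with $w^*$ gives $t\le|\beta|_\infty$. Hence $|Vw^*|_\infty\le C$.

Let $|w_k^*|$ be largest at $k_0$, and put $\chi_k=(1-|k-k_0|/J)_+$ for an integer $J\ge1$. Shifting $\chi$ by $h$ changes it by at most $C\min(|h|J^{-1/2},J^{1/2})$ in $\ell_2(\mathbb Z)$. With coordinatewise products,

$$(V(\chi w^*))_k=\chi_k(Vw^*)_k+\sum_jV_{kj}(\chi_j-\chi_k)w_j^* .$$

Lemma 2(iv) now gives

$$\begin{aligned}M^{-2}|w^*|_\infty\le p^{-1}|V(\chi w^*)|_2&\le \frac{C\sqrt J}{p}+C|w^*|_\infty\sum_{h\ge1}h^{-7/4}\min(hJ^{-1/2},J^{1/2})\\&\le \frac{C\sqrt J}p+CJ^{-1/4}|w^*|_\infty .\end{aligned}$$

A sufficiently large constant $J$ yields the claim. □

### A.2. *Proof of Theorem 1*

The first inequality in (3) holds before taking expectations, because $\hat\varphi$ is the projection of $f$ on a convex set containing $\hat f_{\mathcal W}$.

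Let $\mu_f=\langle f,\mathrm{Id}\rangle$ and $c_k=\langle I_k,f\rangle-\hat\mu_k\mu_f$. The loss of $\rho\,\mathrm{Id}+I_w^\circ$ is

$$(\rho-\mu_f)^2+\|I_w^\circ\|^2-2\sum_kw_kc_k+\|f^\circ\|^2 .$$

If $w^\dagger$ is a weight vector of $\hat\varphi$, the definition of $\hat w$ therefore gives

$$\|\hat f_{\mathcal W}-f\|^2-\|\hat\varphi-f\|^2\le(\hat\mu-\mu_f)^2+2\sum_k|\hat w_k-w_k^\dagger|\,|\hat c_k-c_k| . \tag{A.1}$$

Put $b=\bar\mu+M\ell/p$. By (G1) and Lemma 2(i),

$$\|\hat\mu_k\|_{L^{2\ell}}\le Cb,\qquad\|\hat\mu-\mu_f\|_{L^{2\ell}}\le CM\sqrt{\ell/(pm)} . \tag{A.2}$$

Fix $k$. Let $\xi$ be a standard real Gaussian vector, of dimension at most $2p$, whose entries have the same linear span as the real and imaginary parts of the entries of $d_k$. Write $d_j=U_j\xi+d_j'$, with $(d_j')$ independent of $\xi$ and $d_k'=0$. By Lemma 2(i), the matrix obtained by stacking the $U_j$ has operator norm at most $\sqrt M$. In particular $\sum_j\|U_j\|_F^2\le2pM$.

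For $j\in B_k$ let $\eta_j=\xi^\top U_k^*U_j\xi$ and $Y_j=d_k^*d_j'$, so that $d_k^*d_j=\eta_j+Y_j$. Then

$$\begin{aligned}pm(\hat c_k-c_k)={}&|Y|^2-\mathrm E(|Y|^2\mid\xi)+2\operatorname{Re}\eta^*Y+|\eta|^2\\&-\sum_{j\in B_k}|U_j^*d_k|^2-\sum_{j\in B\setminus B_k}d_k^*g_jd_k-pm\,\hat\mu_k(\hat\mu-\mu_f).\end{aligned}$$

We bound the terms in $L^\ell$.

*Terms containing $Y$.* Given $\xi$, the vector $Y$ is centred Gaussian, has at most $m$ complex entries, and has covariance at most $Mp\hat\mu_k\,\mathrm{Id}$. By (G1), the centred square has norm at most $CMpb\sqrt{m\ell}$. Also $2|\eta^*Y|\le|\eta|^2+|\eta^*Y|^2/|\eta|^2$, with $0/0=0$, and the last term has norm at most $CMpb\,\ell$.

*The term $|\eta|^2$.* It is at most $2|\mathrm E\eta|^2+2|\eta-\mathrm E\eta|^2$, where $\mathrm E\eta_j=p\tau_{kj}$ in the notation of Lemma 2. We have

$$\mathrm E|\eta-\mathrm E\eta|^2\le2\sum_j\|U_k^*U_j\|_F^2\le4pM^2 .$$

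The gradient of $\xi\mapsto|\eta-\mathrm E\eta|$ has length at most $2M|\xi|$. By (G2), $|\eta-\mathrm E\eta|^2$ has norm at most $CM^2\ell(p+\ell)$.

*The remaining terms.* The first sum has norm at most $CM^2p\ell$, by (G1). The second has at most $3\sqrt m$ terms, each bounded by $Mp\hat\mu_k$. The last term is covered by (A.2).

Since $\ell\le m$ and $M\ell\le pb$, these bounds give

$$|\hat c_k-c_k|\le\zeta_k+\frac{4p}m\sum_{j\in B_k}|\tau_{kj}|^2,\qquad\|\zeta_k\|_{L^\ell}\le C\Big(Mb\sqrt{\frac\ell m}+\frac{M^2\ell}m\Big).$$

Insert this in (A.1). For the $\zeta_k$, use $|\hat w-w^\dagger|_1\le2K$ and $\mathrm E\max_k\zeta_k\le e\max_k\|\zeta_k\|_{L^\ell}$. For the deterministic terms, use $|\hat w-w^\dagger|_\infty\le2K/p$ and Lemma 2(ii). They contribute at most $CK\bar\mu^2/\sqrt m\le CKMb/\sqrt m$. □

### A.3. *Proof of Theorem 2(a)*

If $\psi=p/m$, use $\hat f^0$. Its risk is at most $M^2p/m$ by Lemma 2(iv).

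If $\psi=\sqrt{\ell/m}$, then $\ell\le m$. Use Theorem 1 with $\mathcal W=\{|w|_1\le A,\ |w|_\infty\le C_1/p\}$, which contains $w^*$ by Lemma 1.

There remains the case $\psi=\theta:=(\ell/p)^{1/3}$, in which $m\le p\theta$. Note that $p^{-1/3}\le\theta\le p^{-1/4}$. We may assume that $p$ exceeds a constant depending on $A$ and $M$, since otherwise the estimator $\mathrm{Id}$ suffices. Thus $\theta$ is as small as we need.

**Step 1: setting the window aside.** Let

$$O=\{k\in\mathcal N:\operatorname{dist}(k,B)>p\theta\},\qquad\mathcal W_0=\{w\in\mathbb R^O:|w|_1\le A,\ |w|_\infty\le C_1/p\},$$

and let $\mathcal F=\sigma(d_k:k\in O)$. On $\mathcal W_0$ we have $V(w)\le M^2p|w|_1|w|_\infty\le C$.

Put $\tilde w=w^*\mathbf 1_O\in\mathcal W_0$. At most $3p\theta$ coordinates have been removed, so $|w^*-\tilde w|_1\le C\theta$. The absolute row sums of $V$ are at most $Cp$, so $|V(w^*+\tilde w)|_\infty\le C$ for the matrix-vector product. Both terms of $R$ therefore change by at most $C\theta$:

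$$R(r^*,\tilde w)\le R^*+C\theta . \tag{A.3}$$

**Step 2: an $\mathcal F$-measurable list.** Define

$$\hat V(v)=\sum_{|j-k|\le\sqrt p}v_jv_k\langle I_j,I_k\rangle . \tag{A.4}$$

Call a family of Hermitian matrices $(h_k)_{k\in O}$ *admissible* if $\|h_k\|\le M$ for all $k$ and

$$\big|\,\|I_v\|^2-\hat V(v)-\|h_v\|^2\big|\le C_2\theta\big(\theta+\hat V(v)+\|h_v\|^2\big)\qquad\text{for all }v\in2\mathcal W_0 . \tag{A.5}$$

Let $\Omega$ be the event of Lemma 5, with $K$ sufficiently large in terms of $A$ and $M$. On $\Omega$, the form $\hat V$ is positive definite. Expanding $\|g_v+\Delta_v\|^2$ shows that, for a suitable $C_2=C_2(A,M)$, the true family $(g_k)$ is admissible on $\Omega$.

If $\hat V$ is not positive definite on $\mathbb R^O$, or if no admissible family exists, let the list consist of $\mathrm{Id}$ alone. Otherwise proceed as follows.

1. Choose an admissible family $(h_k)$. A measurable choice exists, because the constraints are closed in the data and the family jointly, and the family ranges over a compact set.
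2. By (G4), cover $\{h_w:w\in\mathcal W_0\}$ by at most $(2N+1)^{\lceil\theta^{-2}\rceil}$ closed balls of radius $AM\theta$. Their preimages in $\mathcal W_0$ are compact convex sets, which we call cells.
3. In each nonempty cell take the minimiser $w'$ of $\hat V$.
4. For each such $w'$ and each $r\in\theta\mathbb Z$ with $|r|\le(A+1)M$, project $r\,\mathrm{Id}+I_{w'}$ on $\{H:0\le H\le M\,\mathrm{Id}\}$.

This gives $\mathcal F$-measurable matrices $H_1,\dots,H_J$, with $\log J\le C\ell/\theta^2=Cp\theta$. We claim that

$$\mathrm E\min_i\|H_i-f\|^2\le R^*+C\theta . \tag{A.6}$$

Work on $\Omega$. Take a cell containing $\tilde w$, let $w'$ be its minimiser, and set $v=\tilde w-w'$. Convexity of the cell gives

$$\hat V(w')\le\hat V(\tilde w)-\hat V(v).$$

Both $(g_k)$ and $(h_k)$ satisfy (A.5), and $C_2\theta\le1/2$. Since $\|h_v\|\le2AM\theta$, it follows that

$$\|g_v\|^2\le3\|h_v\|^2+4C_2\theta\big(\theta+\hat V(v)\big)\le C\big(\theta^2+\theta\hat V(v)\big).$$

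By (B.5), $|\hat V-V|\le C\theta$ on $\mathcal W_0$. For a grid point $r$ within $\theta$ of $r^*$ we obtain

$$R(r,w')\le R(r^*,\tilde w)+C\theta+C\sqrt{\theta\hat V(v)}-\hat V(v)\le R^*+C\theta ,$$

where the last step uses (A.3).

By (B.6), and by (B.7) with $H=r\,\mathrm{Id}+g_{w'}-f$, the loss $\|r\,\mathrm{Id}+I_{w'}-f\|^2$ is at most $R(r,w')+C\theta$. Projection does not increase it. Off $\Omega$, which has probability at most $C\theta$, all losses in the list are at most $M^2$. This proves (A.6).

**Step 3: choosing from the list.** Our estimator is $\hat f=H_{\hat\pi}$, where $H_\pi=\sum_i\pi_iH_i$ and $\hat\pi$ minimises

$$\|H_\pi-\hat f^0\|^2+\tfrac12\sum_i\pi_i\|H_i-H_\pi\|^2$$

over probability vectors.

Let $i_0$ be the first index minimising $\|H_i-f\|$, and put $D_i=H_i-H_{i_0}$. These matrices are $\mathcal F$-measurable and satisfy $\|D_i\|_{op}\le M$. The derivative of the criterion at $\hat\pi$ towards the vertex $i_0$ is nonnegative. This says

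$$\|\hat f-H_{i_0}\|^2\le2\langle\hat f^0-H_{i_0},\hat f-H_{i_0}\rangle-\tfrac12\sum_i\hat\pi_i\|D_i\|^2 .$$

Consequently

$$\|\hat f-f\|^2\le\|H_{i_0}-f\|^2+\max_i\big\{2\langle\hat f^0-f,D_i\rangle-\tfrac12\|D_i\|^2\big\}. \tag{A.7}$$

It remains to handle the dependence between $\hat f^0$ and $\mathcal F$. For $j\in B$ write $d_j=\tilde d_j+d_j'$, where $\tilde d_j=\mathrm E(d_j\mid\mathcal F)$ and $(d_j')$ is independent of $\mathcal F$. Put $\chi=(pm)^{-1}\sum_{j\in B}|\tilde d_j|^2$.

By Lemma 2(iii), the covariance of $(d_k)_{k\in O}$ is bounded below. The Gaussian regression formula and the decay bound in that lemma give

$$\mathrm E\chi\le C\sum_{h>p\theta}h^{-7/4}\le C(p\theta)^{-3/4}\le C\theta ,$$

since $p\theta\ge\theta^{-2}$. Now

$$pm\langle\hat f^0-f,D_i\rangle=\sum_{j\in B}\Big[d_j'^*D_id_j'-\mathrm E(d_j'^*D_id_j'\mid\mathcal F)+2\operatorname{Re}\tilde d_j^*D_id_j'+\tilde d_j^*D_i\tilde d_j-\operatorname{tr}\big(D_i\,\mathrm E\tilde d_j\tilde d_j^*\big)\Big].$$

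Condition on $\mathcal F$. Apply (G1) to the quadratic part in $d'$ and a Gaussian tail bound to the linear part. For $t\ge2$, with conditional probability at least $1-2e^{-t}$,

$$\langle\hat f^0-f,D_i\rangle\le C\Big(\|D_i\|\sqrt{t/p}+t/p+\sqrt{\chi t/p}+\chi+\mathrm E\chi\Big).$$

The $i$th term of the maximum in (A.7) is then at most $C(t/p+\chi+\mathrm E\chi)$. A union bound and integration over $t$ show that the maximum has expectation at most $C(\theta+\mathrm E\chi)\le C\theta$, since $1+\log J\le Cp\theta$. With (A.6), this completes the proof. □

### A.4. *Proof of Theorem 2(b)*

We use a prior under which linear shrinkage is the exact Bayes rule given the window. We then plant a weak copy of the signal on a hidden set of frequencies, which helps the oracle but hardly helps the Bayes rule.

The symbol $o(\cdot)$ refers to $p\to\infty$, uniformly in the permitted $m$ and $N$. Checking the three terms of $\psi$ gives

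$$\psi\le1,\qquad p/\psi^2\le(p+m)^2\le e^p,\qquad (p+m)^2\psi^2\ge p\min(\ell,p^{1/3}). \tag{A.8}$$

**Step 1: the prior.** Let $K_0$ be a large absolute integer and $\varepsilon=\varepsilon(\kappa)>0$ a small constant. Put

$$\nu=K_0(p+m),\quad\alpha^2=p/\nu,\quad\delta=\varepsilon\psi,\quad\gamma=\delta/\alpha^2,\quad n=\lceil16p/\delta\rceil .$$

Then $\gamma\le2K_0\varepsilon\le1$. By (A.8), $n=o(N)$ and $e^{-p}=o(\delta)$.

Let $\Sigma^{-1}=\Gamma\Gamma^*/\nu$, where $\Gamma$ is a $p\times(\nu+p)$ standard complex Gaussian matrix. By (G3), there is an absolute $C_3$ such that, for $K_0$ large, $C_3\alpha\le1/10$ and the event

$$\mathcal E=\{\|\Sigma-\mathrm{Id}\|_{op}\le C_3\alpha\}$$

has probability at least $1-2e^{-10p}$. The diagonal entries of $\Sigma^{-1}$ and $\Sigma$ are scaled gamma and inverse gamma variables with bounded fourth moments. By the Cauchy–Schwarz inequality,

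$$\mathrm E\big[(1+\|\Sigma\|^2+\|\Sigma^{-1}\|^2)\mathbf 1_{\mathcal E^c}\big]\le Cp^2e^{-5p}\le Ce^{-4p}. \tag{A.9}$$

Let $D$ be $\Sigma-\mathrm{Id}$ with its eigenvalues clipped to $[-C_3\alpha,C_3\alpha]$. We have $\mathrm E\|\Sigma^{-1}-\mathrm{Id}\|^2\ge p(\nu+p)/\nu^2\ge\alpha^2$, and $\|D\|\ge0.9\|\Sigma^{-1}-\mathrm{Id}\|$ on $\mathcal E$. Hence $\mathrm E\|D\|^2\ge\alpha^2/2$ for large $p$.

Independently of $\Sigma$, draw $S$ uniformly among the $n$-element subsets of $\mathcal N\setminus B$. Given $(\Sigma,S)$, let the $d_k$, $0<k<T/2$, be independent circular complex Gaussian vectors with covariance

$$G_k=\Sigma\quad(k\in B),\qquad G_k=\mathrm{Id}+\gamma D\quad(k\in S),\qquad G_k=\mathrm{Id}\quad\text{otherwise}.$$

By Lemma 3, on $\mathcal E$ this is exactly the experiment given by a stationary series with spectrum in $\mathcal G_2\subset\mathcal G_M$ and with $f=\Sigma$.

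Write $W=(d_k)_{k\in B}$, and let $Y$ be the remaining data. Put $\Psi=\nu\,\mathrm{Id}+m\hat f^0$. By conjugacy, given $W$ the matrix $\Sigma^{-1}$ has the law of $\Psi^{-1/2}\tilde\Gamma\tilde\Gamma^*\Psi^{-1/2}$, with $\tilde\Gamma$ standard of size $p\times(\nu+m+p)$. Therefore

$$\bar\Sigma:=\mathrm E(\Sigma\mid W)=\frac{\Psi}{\nu+m}=(1-s)\mathrm{Id}+s\hat f^0,\qquad s=\frac m{\nu+m}\le\frac12 .$$

Let $b_0=\mathrm E\|\bar\Sigma-\Sigma\|^2$.

**Step 2: what the oracle gains.** Given $S$, the estimator

$$\varphi=\bar\Sigma+\frac12\Big(\frac1n\sum_{k\in S}I_k-\mathrm{Id}\Big)$$

has the form (1), with nonnegative weights of sum at most one. We have $\mathrm E(\bar\Sigma-\Sigma\mid\Sigma)=-(1-s)(\Sigma-\mathrm{Id})$ and $\langle\Sigma-\mathrm{Id},D\rangle\ge\|D\|^2$. Conditional independence of $W$ and $Y$ gives

$$\mathrm E\|\varphi-\Sigma\|^2\le b_0-\Big((1-s)\gamma-\frac{\gamma^2}4\Big)\mathrm E\|D\|^2+\frac pn\le b_0-\frac\delta{16}. \tag{A.10}$$

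**Step 3: the posterior given the window.** Let $\bar D=\mathrm E(D\mid W)$. Outside an event of probability $O(e^{-p})$,

$$\|\bar D\|^2\le Cpm/\nu^2 . \tag{A.11}$$

To see this, note first that (G3) gives $\|\hat f^0-\mathrm{Id}\|^2\le Cp/m$ outside such an event. For $m<p$ this also uses $\operatorname{rank}\hat f^0\le m$. Second, (A.9) and Markov's inequality give $\|\bar D-s(\hat f^0-\mathrm{Id})\|\le1/\nu$ outside an event of probability $C\nu^2e^{-4p}$.

Fix $W$ satisfying (A.11), and write $\mathrm E_W$ and $\mathrm P_W$ for conditional expectation and probability. The matrix $D$ is a diagonal block of an even Lipschitz function of the Hermitian dilation of $\Psi^{-1/2}\tilde\Gamma$. The function is $x^{-2}-1$ clipped as above, and its Lipschitz constant is bounded.

A Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. Since $\Psi\ge\nu\,\mathrm{Id}$, (G2) gives, for Hermitian $H$,

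$$\mathrm E_W\exp\{\operatorname{tr}H(D-\bar D)\}\le\exp(C\|H\|_F^2/\nu).$$

Let $(D',S')$ be a conditionally independent copy of $(D,S)$, and put $\varrho=\langle D-\bar D,D'-\bar D\rangle$. Apply the last bound successively to $D$ and $D'$, using $\|D\|_F^2/\nu\le C\alpha^4$. For real $t$ this gives $\mathrm E_We^{tp\varrho}\le e^{Ct^2\alpha^4}$ and the second inequality below. Chernoff's bound then gives the first, for $x>0$:

$$\mathrm P_W(\varrho>x)\le e^{-c\nu^2x^2},\qquad\mathrm E_We^{t\operatorname{tr}DD'}\le\exp\big(tp\|\bar D\|^2+Ct^2\alpha^4\big). \tag{A.12}$$

**Step 4: what the Bayes rule gains.** Let $\mathrm E_0$ refer to the law of $Y$ under which all covariances equal $\mathrm{Id}$. Let $L_{D,S}(Y)$ be the likelihood ratio with respect to this law. Gaussian integration gives

$$\mathrm E_0L_{D,S}L_{D',S'}=\Lambda^{|S\cap S'|},\qquad\Lambda=\det(\mathrm{Id}-\gamma^2DD')^{-1}.$$

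The power series of the logarithm gives $\log\Lambda\le\gamma^2\operatorname{tr}DD'+Cp\gamma^4\alpha^4$. Since $p\le n$, (A.11) and (A.12) imply, for $0\le i\le n$,

$$\log\mathrm E_W\Lambda^{2i}\le Ci\,(\delta^2m+n\gamma^4\alpha^4)\le Ci\,(\delta^2m+\delta^3\nu^2/p)\le C\varepsilon^2i\ell .$$

The last step uses $\psi^2m\le\ell$, $\psi^3p\le\ell$ and $\psi^3m^2/p\le\ell$.

Put $\kappa'=\kappa/(4+2\kappa)$, and choose $\varepsilon$ so small that $\mathrm E_W\Lambda^{2i}\le N^{\kappa'i}$. We have $\mathrm P(|S\cap S'|=i)\le\binom ni(2n/N)^i$, and the sets are independent of $(D,D')$. Hence

$$\log\mathrm E_W\Lambda^{2|S\cap S'|}\le2n^2N^{\kappa'-1}=o(\nu^2\delta^2). \tag{A.13}$$

Indeed, (A.8) gives $n^2/(\nu\delta)^2\le C\varepsilon^{-4}(p+m)^2\le C\varepsilon^{-4}N^{1-2\kappa'}$.

Set $x=\delta/128$. For fixed $Y$, integrate over the parameters to define

$$L=\mathrm E_WL_{D,S},\qquad Z=\mathrm E_W\big[\mathbf 1_{\{\varrho>x\}}L_{D,S}L_{D',S'}\big]\le L^2 .$$

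Since $\varrho\le1$, Bayes' formula gives

$$\mathrm E\big(\|\mathrm E(D\mid W,Y)-\bar D\|^2\mid W\big)=\mathrm E_0\frac{\mathrm E_W[\varrho L_{D,S}L_{D',S'}]}{L}\le x+\mathrm E_0\frac ZL\le x+(\mathrm E_0Z)^{1/2}.$$

By the Cauchy–Schwarz inequality, (A.12) and (A.13),

$$(\mathrm E_0Z)^2\le\mathrm P_W(\varrho>x)\,\mathrm E_W\Lambda^{2|S\cap S'|}\le e^{-c\nu^2\delta^2}.$$

By (A.8), $\nu^2\delta^2/p\to\infty$, so $(\mathrm E_0Z)^{1/2}=o(\delta)$. The values of $W$ violating (A.11) contribute $O(e^{-p})$. Using (A.9) to pass from $D$ to $\Sigma$, we get

$$\mathrm E\|\mathrm E(\Sigma\mid W,Y)-\bar\Sigma\|^2\le2x+o(\delta)=\delta/64+o(\delta).$$

Thus every estimator of $\Sigma$ has Bayes risk at least $b_0-\delta/64-o(\delta)$.

**Step 5: conclusion.** We may assume $0\le\hat f\le2\,\mathrm{Id}$, since projecting on this set does not increase the loss on $\mathcal E$. By (A.9), (A.10) and Step 4,

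$$\mathrm E\big[\mathbf 1_{\mathcal E}\big(\|\hat f-\Sigma\|^2-\|\varphi-\Sigma\|^2\big)\big]\ge\frac\delta{16}-\frac\delta{64}-o(\delta)\ge\frac\delta{32}$$

for large $p$. For each parameter value in $\mathcal E$, the risk of $\varphi$ is at least $R^*$. The maximal regret is therefore at least $\varepsilon\psi/32$. □

For the claim in Section 3.2, note that

$$b_0=\mathrm E\langle\Sigma-\bar\Sigma,\Sigma-\mathrm{Id}\rangle=(1-s)\mathrm E\|\Sigma-\mathrm{Id}\|^2\ge\alpha^2/4,$$

which equals $1/(8K_0)$ when $m=p$. Given $\Sigma$, the window has the same law as under the constant spectrum $\Sigma$. Together with (A.9), this proves the claim.

## Appendix B. Properties of Fourier transforms in high dimension

### B.1. *Standard tools*

We use the following known facts, for $q\ge2$. Complex vectors are identified with real vectors of twice the dimension.

**(G1)** [RV13]. If $x$ is centred Gaussian with covariance at most $\sigma^2\mathrm{Id}$, then

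$$\|x^\top Qx-\mathrm Ex^\top Qx\|_{L^q}\le C\sigma^2\big(\sqrt q\,\|Q\|_F+q\|Q\|_{op}\big).$$

If $Q\ge0$, also $\|x^\top Qx\|_{L^q}\le C(\mathrm Ex^\top Qx+q\sigma^2\|Q\|_{op})$.

**(G2)** [Pis86]. A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\|F-\mathrm EF\|_{L^q}\le C\sqrt q\,\||\nabla F|\|_{L^q}$. If $F$ is $a$-Lipschitz, then $\mathrm Ee^{F-\mathrm EF}\le e^{Ca^2}$.

**(G3)** [Ver18, Section 4.6]. If $\Gamma$ is a $p\times n$ standard complex Gaussian matrix, then $\|n^{-1}\Gamma\Gamma^*-\mathrm{Id}\|_{op}\le C(\sqrt{p/n}+p/n)$ with probability at least $1-2e^{-10p}$.

**(G4)** [Pis81]. If $\|h_k\|\le M$ in a Hilbert space and $|w|_1\le A$, then $\sum_kw_kh_k$ is within $AM/\sqrt n$ of an average of $n$ elements of $\{0\}\cup\{\pm Ah_k\}$.

**(G5)** [Jan97, Chapters 3 and 4]. Let $x_1,\dots,x_4$ be centred and jointly Gaussian, and let colons denote Wick products. The product $(x_1x_2-\mathrm Ex_1x_2)(x_3x_4-\mathrm Ex_3x_4)$ is the sum of its mean, of $:\!x_1x_2x_3x_4\!:$, and of the four terms such as $(\mathrm Ex_1x_3)(x_2x_4-\mathrm Ex_2x_4)$ that contract one variable from each factor. Conditioning a Wick product on a jointly Gaussian vector replaces each factor by its conditional expectation.

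### B.2. *Second order structure*

Put $\tau_{jk}=p^{-1}\mathrm Ed_j^*d_k$ and $P_{jk}=\mathrm Ed_jd_k^\top$. Let $z=(z_k)$ consist of independent standard complex Gaussian vectors.

**Lemma 2.** *Under Assumption 1, with indices in $\mathbb Z/T\mathbb Z$:*

*(i) $\mathrm E|\sum_kx_k^*d_k|^2\le M\sum_k|x_k|^2$ for all $x_k\in\mathbb C^p$, and $\|(\tau_{jk})\|_{op}\le M$;*

*(ii) $\sum_{j\in B}\sum_{k:|k-j|>\sqrt m}|\tau_{jk}|^2\le C\bar\mu^2\sqrt m$.*

*Under Assumptions 1 and 2, with indices in $(0,T/2)$:*

*(iii) $M^{-1}\operatorname{Cov}(z)\le\operatorname{Cov}(d)\le M\operatorname{Cov}(z)$ as real vectors, and*

$$\|\mathrm Ed_jd_k^*\|_{op}+\|P_{jk}\|_{op}\le CM(1+|j-k|)^{-7/8};$$

*(iv) $V_{jk}=p|\tau_{jk}|^2+p^{-1}\operatorname{tr}(P_{jk}\overline{P_{jk}})$, and*

$$|V_{jk}|\le CM^2p(1+|j-k|)^{-7/4},\qquad M^{-2}p|w|_2^2\le V(w)\le M^2p|w|_2^2 .$$

**Proof.** The functions $e_k(\lambda)=(2\pi T)^{-1/2}\sum_te^{i(\lambda-\omega_k)t}$ are orthonormal on the circle and satisfy $|e_k(\lambda)|\le C\sqrt T/(1+T|\lambda-\omega_k|)$. With $\mu=p^{-1}\operatorname{tr}g$,

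$$\mathrm Ed_jd_k^*=\int g\,e_j\overline{e_k},\qquad\tau_{jk}=\int\mu\,\overline{e_j}\,e_k .$$

This gives (i).

For (ii), put $L=\sqrt m$ and split $B$ into at most $Cm/L$ blocks of diameter at most $L/4$. For one block, pick an element $j_0$ and let $\mathcal J=\{\lambda:|\lambda-\omega_{j_0}|\le\pi L/T\}$. Split $\mu$ into its parts off and on $\mathcal J$. Apply Bessel's inequality in $k$ to the first part and in $j$ to the second. The block contributes at most

$$2\bar\mu^2\Big(\sum_{j\text{ in the block}}\int_{\mathcal J^c}|e_j|^2+\sum_{|k-j_0|>3L/4}\int_{\mathcal J}|e_k|^2\Big)\le C\bar\mu^2\Big(1+\sum_{h>3L/4}\frac L{h^2}\Big)\le C\bar\mu^2 .$$

Summing over the blocks gives (ii).

For (iii), the covariance of the sample is monotone in $g$, and $d$ has the law of $z$ when $g=\mathrm{Id}$. Moreover, $\int|e_j||e_k|\le C\log(2+h)/(1+h)$ at circular distance $h$. This also bounds $P_{jk}$, because $\overline{d_k}=d_{-k}$ and the circular distance from $j$ to $-k$ is at least $|j-k|$.

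In (iv), the formula is Isserlis' identity, and the decay follows from (iii). Finally, $V(w)$ is a sum of variances of real quadratic forms in $d$. Such variances are monotone in the covariance matrix, and their sum equals $p|w|_2^2$ for $z$. □

**Lemma 3.** *Let $G_k$, $0<k<T/2$, be Hermitian with $\|G_k-\mathrm{Id}\|_{op}\le1/10$. There is $g\in\mathcal G_2$ under which the $d_k$, $0\le k\le T/2$, are independent. They are circular complex Gaussian with covariance $G_k$ for $0<k<T/2$, and standard real Gaussian otherwise.*

**Proof.** Put $G_{T-k}=\overline{G_k}$ and $G_0=\mathrm{Id}$, and also $G_{T/2}=\mathrm{Id}$ if $T$ is even. Let $F_n(x)=\sum_h(1-|h|/n)_+e^{-ihx}\ge0$. The de la Vallée Poussin kernel $\Phi=(2F_{2T}-F_T)/T$ has Fourier coefficients $1/T$ for $|h|\le T$. Also

$$\sum_{k=0}^{T-1}|\Phi(\lambda-\omega_k)|\le2(1+\cos T\lambda)+1\le5 .$$

So $g(\lambda)=\mathrm{Id}+\sum_k\Phi(\lambda-\omega_k)(G_k-\mathrm{Id})$ lies between $\frac12\mathrm{Id}$ and $\frac32\mathrm{Id}$, and satisfies $g(-\lambda)=\overline{g(\lambda)}$.

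Its autocovariance at lag $|h|<T$ is $(2\pi/T)\sum_ke^{ih\omega_k}G_k$. This is the covariance of $X_t=\sqrt{2\pi/T}\sum_kd_ke^{i\omega_kt}$ when the $d_k$ have the stated law and $d_{T-k}=\overline{d_k}$. □

### B.3. *Bounds uniform in the weights*

From now on Assumptions 1 and 2 hold, $\ell^4\le p$, and constants may depend on $M$. For $n\ge p$, let $\mathcal U_n$ be the set of $u\in\mathbb R^{\mathcal N}$ with at most $n$ nonzero entries and $|u|_\infty\le1/n$. Define the norm

$$\mathsf n(y)=\sqrt\ell\,|y|_2+\ell^2\mathsf a(y)/p .$$

For a matrix $\Xi$, let $[\Xi]$ be the supremum of $|u^\top\Xi y|/\mathsf n(y)$ over $n\ge p$, $u\in\mathcal U_n$, and $y\ne0$ with at most $n$ nonzero entries. We record three observations.

*Decomposition.* Order the coordinates of $v$ by decreasing modulus. Let $v^{(0)}$ keep the first $p$, and for $i\ge1$ let $v^{(i)}$ keep those of rank in $(2^{i-1}p,2^ip]$. Then $v^{(i)}=\pi_iu_i$, with $u_i\in\mathcal U_{2^ip}$ and $\pi_i=2^ip|v^{(i)}|_\infty$. For $i\ge2$ we have $\pi_i\le4|v^{(i-1)}|_1$.

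For symmetric $\Xi$ we can write $v^\top\Xi v=\sum_i\pi_iu_i^\top\Xi y_i$, where $y_i=v^{(i)}+2\sum_{i'<i}v^{(i')}$. The vector $y_i$ has at most $2^ip$ nonzero entries, and $\mathsf n(y_i)\le2\mathsf n(v)$. Hence

$$v=\sum_i\pi_iu_i,\qquad\sum_i\pi_i\le4\mathsf a(v),\qquad|v^\top\Xi v|\le8[\Xi]\,\mathsf a(v)\,\mathsf n(v). \tag{B.1}$$

*Union bound.* Suppose that for each $n\ge p$ we have at most $e^{Cn\ell}$ random variables of $L^{n\ell}$ norm at most one. For $x\ge2$, the supremum of their moduli over all $n$ exceeds $e^Cx$ with probability at most $\sum_{n\ge p}x^{-n\ell}\le2x^{-2p}$. It therefore has bounded $L^p$ norm.

This applies to the supremum defining $[\cdot]$. At the cost of a factor two, we may restrict $u$ to have entries in $\{0,\pm1/n\}$, and $y$ to a $1/2$-net of the $\mathsf n$-unit sphere on each support. That leaves at most $e^{Cn\ell}$ pairs.

*One linear functional.* For deterministic Hermitian $H$ and $u\in\mathcal U_n$, (G1) gives

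$$\|\langle H,\Delta_u\rangle\|_{L^{n\ell}}\le C\big(\|H\|\sqrt{\ell/p}+\|H\|_{op}\,\ell/p\big). \tag{B.2}$$

**Lemma 4.** *Let $\Xi_{jk}=\langle\Delta_j,\Delta_k\rangle-V_{jk}$ for $j\ne k$, and $\Xi_{kk}=0$. Then $\|[\Xi]\|_{L^p}\le C$.*

**Proof.** *Independent case.* First let $d=z$, and write $Z_k$ and $\Xi^z$ for $\Delta_k$ and $\Xi$. Put

$$\Theta=\sup_{y\ne0}\frac{\|Z_y\|\sqrt{\ell/p}+\|Z_y\|_{op}\,\ell/p}{\mathsf n(y)} .$$

If $S$ is a uniformly random subset of $\mathcal N$, then $u^\top\Xi^zy=4\,\mathrm E_S\langle Z_{u\mathbf 1_S},Z_{y\mathbf 1_{S^c}}\rangle$. Fix $S$, condition on $(z_k)_{k\notin S}$, and apply (B.2) with $H=Z_{y\mathbf 1_{S^c}}$. The union bound, followed by averaging, gives

$$\|[\Xi^z]\|_{L^p}\le C\|\Theta\|_{L^p}. \tag{B.3}$$

On the other hand, $\|Z_y\|^2=\sum_ky_k^2\|Z_k\|^2+y^\top\Xi^zy$. So (B.1) yields

$$\Theta\le C\Big(p^{-1/2}\max_k\|Z_k\|+[\Xi^z]^{1/2}+\ell^{-1}\sup_{n\ge p}\sup_{u\in\mathcal U_n}\|Z_u\|_{op}\Big). \tag{B.4}$$

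The first term has bounded $L^p$ norm, because $\|Z_k\|\le1+|z_k|^2/\sqrt p$ and $N\le e^p$. So does the third. To see this, apply (B.2) with $H=p\,xx^*$, where $x$ runs through a $1/4$-net of the unit sphere of $\mathbb C^p$, and use the union bound.

By (B.3) and (B.4), the finite number $t=\|[\Xi^z]\|_{L^p}$ satisfies $t\le C(1+\sqrt t)$. Hence $t\le C$.

*General case.* By (G5), $\Xi=\Xi^{(1)}+\Xi^{(2)}+\Xi^{(3)}$, where the diagonals vanish and, for $j\ne k$,

$$\begin{aligned}\Xi^{(1)}_{jk}&=p^{-1}:\!|d_j^*d_k|^2\!:\,,\\ \Xi^{(2)}_{jk}&=2\operatorname{Re}\,\overline{\tau_{jk}}\,(d_j^*d_k-\mathrm Ed_j^*d_k),\\ \Xi^{(3)}_{jk}&=2p^{-1}\operatorname{Re}\big(d_k^*P_{jk}\overline{d_j}-\mathrm Ed_k^*P_{jk}\overline{d_j}\big).\end{aligned}$$

By Lemma 2(iii), we may realise $\sqrt M\,z=d+d''$, with $d''$ centred Gaussian and independent of $d$. Then (G5) gives $\Xi^{(1)}=M^2\,\mathrm E(\Xi^z\mid d)$. Jensen's inequality shows that $\|[\Xi^{(1)}]\|_{L^p}\le C$.

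For $u\in\mathcal U_n$, both $u^\top\Xi^{(2)}y$ and $u^\top\Xi^{(3)}y$ are centred quadratic forms in $d$. By Lemma 2(i), the matrix of the first has Frobenius norm at most $C\sqrt p\,|y|_2/n$ and operator norm at most $C|y|_\infty/n$. By Lemma 2(iii), $\sum_j\|P_{jk}\|_F^2\le Cp$. So both norms of the matrix of the second are at most $C|y|_2/(n\sqrt p)$.

Since $n\ge p\ge\ell$, (G1) bounds the $L^{n\ell}$ norm of each form by $C(\sqrt\ell\,|y|_2+\ell|y|_\infty)\le C\mathsf n(y)$. The union bound completes the proof. □

**Lemma 5.** *Let $\theta=(\ell/p)^{1/3}$ and $K\ge1$, and let $\hat V$ be given by (A.4). There is $C=C(K,M)$ such that, with probability at least $1-C\theta$, the following hold for all $v$ with $\mathsf a(v)\le K$ and all $H=r\,\mathrm{Id}+g_y$ with $|r|+|y|_1\le K$:*

$$|\hat V(v)-V(v)|\le C\theta\,V(v), \tag{B.5}$$

$$\big|\,\|\Delta_v\|^2-V(v)\big|\le C\theta\big(\theta+V(v)\big), \tag{B.6}$$

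$$|\langle H,\Delta_v\rangle|\le C\theta\big(\theta+V(v)+\|H\|^2\big). \tag{B.7}$$

**Proof.** We use $p^{-1/3}\le\theta\le p^{-1/4}$, $\ell^2/p\le\theta^2$, and $\theta^{3/2}x\le\theta^2+\theta x^2$ for real $x$.

Apply (G1) with $q=p^{3/4}\theta^2$, which lies between $\max(\ell,p^{1/12})$ and $p$. With probability at least $1-N^2e^{-3q}\ge1-C\theta$,

$$\max_{j,k}|p^{-1}d_j^*d_k-\tau_{jk}|\le\epsilon:=C\theta p^{-1/8}.$$

Recall that $\langle I_j,I_k\rangle=p^{-1}|d_j^*d_k|^2$. By Lemma 2(iii) and (iv), the absolute row sums of the matrix of $p^{-1}(\hat V-V)$ are at most

$$C\big(\epsilon p^{1/16}+\epsilon^2p^{1/2}+p^{-3/8}+p^{-1}\big)\le C\theta .$$

The first two terms come from the band $|j-k|\le\sqrt p$, the third from outside it, and the fourth from the $P_{jk}$. Since $V(v)\ge M^{-2}p|v|_2^2$, this proves (B.5).

On the same event, $\|\Delta_k\|^2=\|I_k\|^2+O(1)=V_{kk}+O(p\theta)$. By Lemma 4, $[\Xi]\le C$ with probability at least $1-e^{-p}$. Then (B.1) gives

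$$\big|\,\|\Delta_v\|^2-V(v)\big|\le C\theta V(v)+C\mathsf n(v)\le C\big(\theta V(v)+\theta^{3/2}\sqrt{V(v)}+\theta^2\big),$$

which proves (B.6).

By (G4), every permitted $H$ is within $C/\sqrt p$ of a member $H'$ of a deterministic set of at most $(2N+3)^p$ matrices with $\|H'\|_{op}\le C$. By (B.2), the union bound and (B.1), with probability at least $1-e^{-p}$,

$$|\langle H',\Delta_v\rangle|\le C\big(\theta^{3/2}\|H'\|+\theta^3\big)$$

for all these $H'$ and all permitted $v$. Since $p^{-1/2}\le\theta^{3/2}$, it follows that

$$|\langle H,\Delta_v\rangle|\le C\theta^{3/2}\big(\|H\|+\|\Delta_v\|\big)+C\theta^3 .$$

Together with (B.6), this gives (B.7). □
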